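# Lloyd's Algorithm in 1D Can Take Nearly Quadratic Time on Weighted Points with Constant $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm is the standard heuristic for $k$-Means, and in 1D it is usually regarded as very fast. The published lower bounds on its number of iterations in 1D are linear in the number of points. We show that for every $\varepsilon>0$ there is a constant $k=O(\lg(1/\varepsilon))$ for which it takes $\Omega(n^{2-\varepsilon})$ iterations on some inputs of $n$ weighted points on the line. This holds with high probability even under $k$-Means++ seeding. The exponent cannot be raised above 2, since every run stops within $O(kn^2)$ iterations. For $k=5$, the first case not covered by Dasgupta's linear upper bound, the worst case over weighted inputs is $\Theta(n^{3/2})$. The upper bounds extend to all Bregman Divergences, and the lower bounds, for suitable initial centroids, to all smooth ones. The lower bounds use non-uniform weights.

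## 1 Introduction

In the weighted 1D $k$-Means problem we are given points $x_1<\dots<x_n$ with positive weights $w_1,\dots,w_n$. The goal is to find centroids $\mathcal M=\{\mu_1,\dots,\mu_k\}\subset\mathbb R$ minimizing
$$\sum_{i=1}^n w_i\min_{\mu\in\mathcal M}(x_i-\mu)^2 .$$
This is the problem of quantizing a histogram. On sorted input it can be solved exactly in $O(kn)$ time [15]. Grønlund et al. [6] review the exact algorithms, reduce their space and extend them to Bregman Divergences. Chi and Lian [4] recently obtained $O(n\lg n)$ time for every $k$.

In practice the problem is often given to Lloyd's algorithm [8]. Starting from $k$ distinct centroids, each iteration assigns every point to its nearest centroid and then moves every centroid to the weighted mean of its cluster. The algorithm stops when the clustering no longer changes. We break ties to the left and delete a centroid whose cluster is empty. Neither event occurs in our lower bounds.

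The initial centroids are commonly chosen by $k$-Means++ [2]. It picks the first with probability proportional to weight, and each later one with probability proportional to weight times squared distance to the centroids already chosen.

As noted in [6], $t$ iterations on sorted 1D input with prefix sums take only $O(tk\lg n)$ time, which is typically sublinear. The comparison between the heuristic and the exact algorithms therefore depends on how large $t$ can be, in particular for small $k$.

### 1.1 Earlier Work

Arthur and Vassilvitskii [1] gave a superpolynomial lower bound on $t$ in high dimension, and Vattani [14] gave an exponential one in the plane. Both use a growing number of clusters.

In 1D, Dasgupta [5] proved a lower bound of $\Omega(n)$, and an upper bound of $O(n)$ for $k<5$. Har-Peled and Sadri [7] proved a lower bound of $\Omega(n)$ for $k=2$, and an upper bound of $O(n\Delta^2)$ for unweighted points of spread $\Delta$. Manthey and Röglin [9] gave a polynomial smoothed bound. The related Hartigan–Wong method can take exponentially many steps on the line [11], but that construction does not apply to Lloyd's algorithm.

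### 1.2 Our Contribution

Let $t(n,k)$ be the largest number of iterations on at most $n$ weighted points in 1D, over all choices of $k$ initial centroids. Our main result (Theorem 1) is that for every fixed $r\ge1$,
$$t(n,4r+1)=\Omega\big(n^{2-2^{-r}}\big).$$
The instances have $O(\lg n)$-bit coordinates and weights, and $k$-Means++ selects the bad initial centroids with probability at least $1-1/n$. Thus, with a constant number of clusters, Lloyd's algorithm can be slower than the exact algorithms by a factor $n^{1-\varepsilon}$.

To show that this is nearly tight we include a short proof that $t(n,k)=O(kn^2)$ (Theorem 2). We then prove that the first level of the construction is optimal, that is, $t(n,5)=\Theta(n^{3/2})$ (Theorem 3). For fixed $k$ the bounds are as follows.

| Clusters | Lower bound | Upper bound |
|---|---|---|
| $2\le k\le4$ | $\Omega(n)$ [5, 7] | $O(n)$ ([5] and Section 4.2) |
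| $k=5$ | $\Omega(n^{3/2})$ | $O(n^{3/2})$ |
| $k\ge6$ | $\Omega\big(n^{2-2^{-\lfloor (k-1)/4\rfloor}}\big)$ | $O(n^2)$ |

Section 5 extends the bounds to Bregman Divergences.

As in [1, 14], the lower bound runs one gadget many times. Those constructions reset the gadget to its initial state. On the line this cannot be done often, because a centroid moves to the mean of any given cluster only $O(k)$ times (Lemma 7). Instead we give each cluster boundary $O(m)$ copies of the points it has to cross, and run the gadget on $m^2$ different *combinations* of these copies. This multiplies the number of iterations by $m^2$ and the size of the gadget by only $O(m)$. It costs four more clusters and $O(m^2)$ more points to select the combinations.

## 2 Lloyd's Algorithm as a Chain of Lanes

Suppose each cluster is dominated by one heavy point, and light points lie near the boundaries between clusters. The centroids then respond almost linearly to the light points. The following model describes this situation.

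**Definition 1.** A *lane* is a nondecreasing function $G:\mathbb R\to\mathbb R$ with finitely many values, the least of which is 0. Its largest value is its *height*. A *chain* is a sequence of lanes $G_1,\dots,G_L$ with $L\ge2$, and its *size* is their total number of values. A *state* $B$ consists of one value $B_i$ of each lane. A *step* updates all lanes simultaneously by
$$B_i\leftarrow G_i(B_{i-1}+2B_i+B_{i+1}).$$
The argument of $G_i$ is the *input* of lane $i$. The external *signals* $B_0$ and $B_{L+1}$ are 0 unless stated otherwise. In a chain with *stiff ends*, the first and last inputs are instead $KB_1+B_2$ and $B_{L-1}+KB_L$, for some $K\ge2$.

A step is monotone: if $B\le B'$ coordinatewise, then the same holds for their successors. We may describe a lane whose least value is not 0, since shifting its values is compensated by shifting the arguments of the lane and its neighbours. We may also describe a lane by a list of values and a rule that is nondecreasing on the finitely many possible inputs, since such a rule extends to $\mathbb R$.

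**Lemma 1.** *Suppose a chain with stiff ends has $L$ lanes and size $s$, and that from some state $B(0)$ each of its first $T$ steps changes the state. For every $k\ge L+1$ and $\rho>0$ there are at most $s+k+1$ weighted points on which Lloyd's algorithm, started from $k$ specified input points, makes at least $T$ iterations without ties or empty clusters. $k$-Means++ selects these $k$ points with probability at least $1-\rho$.*

*Proof.* Let $h_i$ be the height of lane $i$, and put $h_0=B_0=B_{L+1}=0$. Let $W_0=W_L=1/(K-1)$ and let all other $W_j$ be 1. For a small $\zeta>0$ we use three kinds of points.

- *Heavy points.* For $0\le j\le L$ let $e_j=B_j(0)+B_{j+1}(0)$, and place weight $W_j$ at $2j+\zeta e_j/W_j$. For $L<j<k$ place weight 1 at $2j$. These $k$ points are the initial centroids.
- *Lane points.* For every two consecutive values $v<v'$ of $G_i$, choose a threshold $\theta$ such that a possible input $y$ satisfies $y>\theta$ if $G_i(y)\ge v'$ and $y<\theta$ otherwise. Choose the thresholds strictly increasing in $v$. Place weight $\zeta(v'-v)$ at $2i-1+\zeta\theta/2$.
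- *Balancing points.* For $0\le j\le L$ with $h_j\ne e_j$, place weight $2\zeta|h_j-e_j|$ at $2j\pm\frac12$, using the sign of $h_j-e_j$.

A state $B$ corresponds to the clustering that cuts the points of lane $i$ after total weight $\zeta B_i$. The heavy points with $j>L$ are singletons throughout.

Consider cluster $j\le L$. Its weight is $W_j+O(\zeta)$, and its first moment about $2j$ is
$$\zeta e_j-\zeta(h_j-B_j)+\zeta B_{j+1}+\zeta(h_j-e_j)+O(\zeta^2).$$
Its mean is therefore
$$2j+\zeta(B_j+B_{j+1})/W_j+O(\zeta^2).\tag{1}$$
So the midpoint of centroids $i-1$ and $i$ is $2i-1+\zeta y_i/2+O(\zeta^2)$, where $y_i$ is the input of lane $i$. For small $\zeta$, the points of lane $i$ to its left are exactly those with $\theta<y_i$, and their total weight is $\zeta G_i(y_i)$. One iteration thus performs one step. The initial centroids satisfy (1) for $B(0)$, so iteration $t$ produces the clustering of $B(t)$.

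Finally, suppose $k$-Means++ has so far chosen only heavy points, and fewer than $k$. Some remaining heavy point has sampling score bounded away from 0, while the other two kinds of points have total score $O(\zeta)$. The failure probability therefore tends to 0 with $\zeta$. ∎

## 3 An $\Omega(n^{2-\varepsilon})$ Lower Bound

### 3.1 Timers

Call a step *held* if it sets the first lane to its height and the last lane to 0, and updates the other lanes as usual. This is what happens when the left signal is very large and the right signal is very negative.

**Definition 2.** A *timer* of *duration* $T\ge1$ is a chain with a start state $S$ such that:

- **(T1)** A held step leaves $S$ unchanged, and two held steps take the zero state to $S$.
- **(T2)** In the run from $S$ with zero signals, time $T$ is both the first time the first lane is 0 and the first time the last lane is at its height.

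**Lemma 2.** *For every integer $T\ge1$ there is a timer with two lanes, size $2T+2$ and duration $T$.*

*Proof.* Let $G_1(y)=\lfloor y\rfloor-T-1$ and $G_2(y)=\lfloor y\rfloor-T+1$, both truncated to $[0,T]$, and let $S=(T,0)$. Property (T1) is immediate. For $t<T$ the state $(T-t,t)$ has inputs $2T-t$ and $T+t$, so its successor is $(T-t-1,t+1)$. ∎

### 3.2 Running a Timer $m^2$ Times

Fix an integer $m\ge1$ and a timer $g_1,\dots,g_L$ with heights $h_i$, size $s$, start state $S$ and duration $T$. Let $b(0)=S,b(1),\dots$ be its run with zero signals. Put
$$M=4L^2m,\qquad \delta=\frac1{4M}.$$
Choose $\eta>0$ so small that for every $i$ we have $4\eta h_i\le\delta/16$, $\;g_i(-\delta/(8\eta))=0$ and $g_i(\delta/(8\eta))=h_i$.

**The stacked chain.** We stack $M$ small copies of each lane on top of each other. Let
$$c_1=3-\delta,\qquad c_L=3+\delta,\qquad c_i=4\ \ (1<i<L),$$
and let $\kappa_L=\delta/2$ and $\kappa_i=1/2$ for $i<L$. For an input $y$ of lane $i$, let $\beta$ be the number of integers $j\in\{0,\dots,M-1\}$ with $y\ge c_ij+\kappa_i$. Define
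$$G_i(y)=\begin{cases}0&\text{if }\beta=0,\\[2pt] \beta+\eta\, g_i\big((y-c_i\beta)/\eta\big)&\text{if }\beta\ge1.\end{cases}$$
These functions are nondecreasing, and the resulting chain has size at most $L+Ms$.

The *level* of a lane is the integer part of its value. We use two consequences of the definition, for integers $j$:
$$y\ge c_ij+\kappa_i\text{ and }j<M\ \Longrightarrow\ \text{the new level is at least }j+1,\tag{2}$$
$$y< c_ij+\kappa_i\text{ and }j\ge0\ \Longrightarrow\ \text{the new level is at most }j.\tag{3}$$

**Lines.** For $\sigma\in\{4L,8L,\dots,4Lm\}$ and $p\in\{1,\dots,m\}$, the *line* $\ell$ with parameters $(\sigma,p)$ is the vector
$$\ell_i=p+(i-1)\sigma .$$
There are $m^2$ lines, and all their entries lie in $\{1,\dots,M\}$. Define
$$D_\ell=-\sigma-\delta\ell_1,\qquad A_\ell=\sigma+\delta\ell_L .$$
In state $\ell$ with signals $(B_0,B_{L+1})=(D_\ell,A_\ell)$, the input of every lane $i$ is exactly $c_i\ell_i$. This number depends on the line only through $\ell_i$, which is why different lines can share a copy of $g_i$.

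**The schedule.** We visit the lines in increasing order of $\sigma$, and for equal $\sigma$ in increasing order of $p$. The schedule is a list of pairs of signals, called *stages*. It begins with $(0,0)$. For each line $\ell$ in turn it then contains:

1. If $p=1$, a block of $M$ *descent* stages $\big(-\sigma,\ \sigma-4L+\frac12\big)$.
2. A block of *ascent* stages $\big(D_\ell+\frac\delta4,\ A_\ell-\frac\delta4\big)$. There are $ML+2$ of them if $p=1$, and $L+2$ otherwise.
3. One *pause* $(D_\ell,A_\ell)$.

It ends with $(D_\ell-1,A_\ell+1)$, where $\ell$ is the last line.

Since $\delta\ell_i\le1/4$, the left signal decreases and the right signal increases by at least $\delta/4$ whenever the pair changes. We perturb the descent and ascent stages by at most $\delta/16$ so that both signals become strictly monotone. The stages are then $(D_j,A_j)$ for $0\le j\le N$, with
$$D_0>\dots>D_N,\qquad A_0<\dots<A_N,\qquad N=O(L^3m^2).$$
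The perturbation and the fractional parts of the lane values together change any input by at most $\delta/8$.

**Lemma 3.** *Start the stacked chain in the zero state and supply the stages in order as signals, each pause for exactly $T+1$ steps and every other stage for at least one step. If the pause of $\ell$ is first supplied at time $t$, then*
$$B(t+\tau)=\ell+\eta\, b(\tau)\qquad\text{for }0\le\tau\le T+1 .$$

*Proof.* We examine the three kinds of stages and then combine them.

*Steps at a line.* Let the state be $\ell+\eta b$, where $b$ is any state of the timer. During the pause of $\ell$, the input of lane $i$ is $c_i\ell_i+\eta y_i$, where $y_i$ is the input of $g_i$ in state $b$ with zero signals. By (2) and (3) the levels stay at $\ell$, and $b$ makes an ordinary step.

During an ascent stage of $\ell$, only the two outer inputs are different. They lie in $c_1\ell_1+[\frac\delta8,\frac{3\delta}8]$ and $c_L\ell_L-[\frac\delta8,\frac{3\delta}8]$. The levels again stay at $\ell$, and by the choice of $\eta$ the state $b$ makes a held step.

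*Descent.* For $0\le q\le M$ let
$$P_i(q)=q+(i-1)\sigma-2i(i-1).$$
Since $\sigma\ge4L$, we have $P_i(q)\ge q$. In particular the levels are always at most $P(M)$. Suppose they are at most $P=P(q)$, where $q\ge1$. Up to an error of $\delta/8$, the inputs in a descent stage are at most
$$3P_1-4,\qquad 4P_i-4\ \ (1<i<L),\qquad 3P_L-\tfrac72 .$$
Including the error, each of these is less than $c_i(P_i-1)+\kappa_i$. For $i=1$ this uses $\delta P_1\le1/4$. By (3), the new levels are at most $P(q-1)$. After $M$ or more descent steps the levels are therefore at most $P(0)$, and $P_i(0)\le(i-1)\sigma=\ell_i-1$ because $p=1$.

*Ascent.* Let $\lambda_i=\ell_i-d$ with $1\le d\le M$, and suppose the levels are at least $\lambda$. In an ascent stage of $\ell$, the input of lane $L$ is at least
$$\lambda_{L-1}+2\lambda_L+A_\ell-\tfrac{5\delta}{16}=c_L\lambda_L+\delta d-\tfrac{5\delta}{16}\ \ge\ c_L\lambda_L+\kappa_L ,$$
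so its new level is at least $\lambda_L+1$. The input of lane 1 is at least $D_\ell+2\lambda_1+\lambda_2=c_1\lambda_1-\delta d$, and the input of an interior lane is at least $4\lambda_i$. So every lane $i<L$ has input at least $c_i\lambda_i-\frac14$, and its level remains at least $\lambda_i$.

If in addition lane $i+1$ has level at least $\lambda_{i+1}+1$, the input of lane $i$ is at least $c_i\lambda_i+\frac34$, and its new level is at least $\lambda_i+1$. The increase thus spreads from right to left by one lane per step. After $L$ steps all levels are at least $\lambda_i+1$, and after $dL$ steps they are at least $\ell$.

*Combining the stages.* We use induction over the lines. When the ascent of $\ell$ begins, the level of lane $i$ lies between $\ell_i-d$ and $\ell_i-1$. If $p=1$ this holds with $d=M$, by the descent. If $p>1$ it holds with $d=1$, because the preceding pause left the levels at the preceding line.

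The state is therefore at most $\ell+\eta S$. Ascent steps fix $\ell+\eta S$ by (T1), so by monotonicity the state remains at most $\ell+\eta S$. After $dL$ steps it has the form $\ell+\eta b$ with $0\le b\le S$. By (T1) and monotonicity, two more steps give $b=S$, and further ascent steps change nothing. The pause thus begins in state $\ell+\eta S$ and reproduces the run of the timer. ∎

### 3.3 Generating the Schedule

The signals in the schedule are monotone, and this allows additional lanes to produce them. These lanes need not count the steps of a pause, since the timer shows when it has finished.

**Lemma 4.** *From a timer with $L$ lanes, size $s$ and duration $T$, and an integer $m\ge1$, one can construct*

*(a) a chain with stiff ends and $L+2$ lanes that changes its state in each of its first $m^2T$ steps from some start state, and*

*(b) a timer with $L+4$ lanes and duration at least $m^2T$.*

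*Both have size $O(L^2ms+L^3m^2)$.*

*Proof.* We add lanes with $O(N)$ values on both sides of the stacked chain, which gives the size bound.

A stage that is not a pause is always called *ready*. The pause of $\ell$ is *ready on the left* if $B_1\le\ell_1$, and *ready on the right* if $B_L\ge\ell_L+\eta h_L$. Suppose a pause begins at time $t$ and the schedule has been followed until then. By Lemma 3 and (T2), it first becomes ready on each side at the same time, $t+T$.

(a) Add a right lane with values $A_j$ and a left lane with values $D_j$. For $j<N$, each of them moves from its value for stage $j$ to its value for stage $j+1$ if stage $j$ is ready on its side. Otherwise it stays.

For large $K$, the input $B_L+KA_j$ orders the pairs $(A_j,B_L)$ lexicographically, so the right rule is nondecreasing in the input. The same holds on the left.

Start with stage 0 and the stacked chain at zero. By induction the two new lanes advance together, each pause lasts $T+1$ steps, and every other stage before the last lasts one step. Stage $N$ is reached only after more than $m^2T$ steps, so no earlier state is a fixed point.

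(b) Without stiff ends we use two lanes on each side. On the right, lane $L+1$ is a *relay* with value $A\in\{A_0,\dots,A_N\}$. Lane $L+2$ is a *counter* with values $jH$ for $0\le j\le N+1$, where $H$ is large. When the counter has value $jH$, the rules are:

- The relay becomes $A_{j-1}$ if stage $j-1$ is the pause of a line $\ell$ and
$$B_L+2A<\ell_L+\eta h_L+2A_{j-1}.$$
Otherwise it becomes $A_{\min(j,N)}$.
- The counter becomes $(j+1)H$ if $j\le N$ and $A\ge A_j$. Otherwise it stays.

The inputs of these lanes are $B_L+2A+jH$ and $A+2jH$. For large $H$ they order the pairs $(j,\,B_L+2A)$ and $(j,A)$ lexicographically, so both rules are nondecreasing.

The left side is the mirror image. Its counter has values $-jH$ and advances when its relay has value $D\le D_j$. Its relay becomes $D_{j-1}$ if stage $j-1$ is the pause of $\ell$ and $B_1+2D>\ell_1+2D_{j-1}$, and becomes $D_{\min(j,N)}$ otherwise.

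In the start state $S'$, both counters and both relays are at stage 0 and the stacked chain is zero. So the two left lanes have their largest values, and all other lanes have their least values.

A held step fixes $S'$. From the state in which every lane is least, one held step raises the left counter and a second raises the left relay. By monotonicity the state stays at most $S'$, so it then equals $S'$. This proves (T1).

For (T2), suppose that at time $t$ the right relay has value $A_j$ for the first time and the counter has value $jH$. This is the case for $t=j=0$. At time $t+1$ the counter has value $(j+1)H$ and the relay still has value $A_j$. When stage $j-1$ is the pause of $\ell$, the latter follows from $B_L(t)\ge\ell_L$, given by Lemma 3, and from $2(A_j-A_{j-1})\ge\eta h_L$.

If $j<N$, then from time $t+1$ on the counter waits, and the relay moves to $A_{j+1}$ in the first step in which stage $j$ is ready on the right. The left side behaves in the same way. By induction the two sides advance together, each pause lasts $T+1$ steps, and every other stage before the last lasts two steps. The two counters therefore reach their final values at the same time, after all $m^2$ pauses. ∎

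### 3.4 Iterating the Construction

**Lemma 5.** *There are numbers $C_r=(r+2)^{O(r+1)}$ such that for all integers $r\ge0$ and $s\ge4$ there is a timer with at most $4r+2$ lanes, size at most $s$, and duration at least $s^{2-2^{-r}}/C_r$. For $r\ge1$ there is also a chain with stiff ends, at most $4r$ lanes and size at most $s$ that changes its state for at least this many steps.*

*Proof.* For $r=0$, Lemma 2 gives duration $\lfloor s/2\rfloor-1\ge s/5$, so we take $C_0=5$.

Let $r\ge1$. There is a $\Lambda_r=O(r^3)$ such that Lemma 4, applied to a timer with at most $4r-2$ lanes and size at most $m$, gives size at most $\Lambda_rm^2$. Put $C_r=(16\Lambda_r)^2C_{r-1}$.

If $s<16\Lambda_r$, the claimed bound is less than 1 and Lemma 2 with $T=1$ suffices. Otherwise let $m=\lfloor\sqrt{s/\Lambda_r}\rfloor\ge4$, and apply Lemma 4 to the timer given by induction for size $m$. Since $m^2\ge s/(4\Lambda_r)$, the number of steps is at least
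$$m^2\cdot\frac{m^{2-2^{1-r}}}{C_{r-1}}=\frac{(m^2)^{2-2^{-r}}}{C_{r-1}}\ \ge\ \frac{s^{2-2^{-r}}}{C_r}.\qquad∎$$

Applying Lemma 1 to the chain of Lemma 5, with $s=\lfloor n/2\rfloor$ and $\rho=1/n$, gives the main result.

**Theorem 1.** *Let $r\ge1$, $k\ge4r+1$ and $n\ge4k$. There is a set of at most $n$ weighted points in 1D on which Lloyd's algorithm, started from $k$ specified input points, takes at least*
$$n^{2-2^{-r}}\big/(r+1)^{O(r)}$$
*iterations. $k$-Means++ selects these initial centroids with probability at least $1-1/n$.*

Taking $r=\lceil\lg(1/\varepsilon)\rceil$ gives $\Omega(n^{2-\varepsilon})$ iterations with constant $k$. Taking $r=\lceil\lg\lg n\rceil$ gives $n^{2-o(1)}$ iterations with $k=O(\lg\lg n)$.

For fixed $r$ the numbers involved are small. Suppose all values and thresholds of a timer are multiples of $1/Q$ and bounded by $Q$. In Lemma 4 we can take the perturbations to be multiples of $\delta/(16N)$, and $1/\eta$, $H$ and $K$ to be integers polynomial in $Q$ and $n$. The new chain then has the same property for some $Q'$ polynomial in $Q$ and $n$. In Lemma 1, the thresholds can be kept at inverse polynomial distance from all inputs, so an inverse polynomial $\zeta$ suffices. After scaling, all coordinates and weights are integers of $O(\lg n)$ bits.

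## 4 Upper Bounds

This section uses only two facts. First, the mean of $x_l,\dots,x_r$ is strictly increasing in both $l$ and $r$. Second, the boundary between two centroids lies between them and is nondecreasing in both.

### 4.1 An $O(kn^2)$ Bound

We count crossings between the current configuration and a stationary one. The idea comes from Sturm's theory of sign changes, as used for parabolic equations by Zelenyak [16] and Matano [12], and for tridiagonal systems by Smillie [13].

Write the configuration as $-\infty=z_0\le z_1\le\dots\le z_{2k}=\infty$, with centroids at odd indices and boundaries at even indices. For even $m$, let $F_m(a,c)$ be the boundary between centroids $a<c$. For odd $m$, let $F_m(a,c)$ be the mean of the points in $(a,c]$, when there are any. Each $F_m$ is nondecreasing in both arguments and lies between them.

A run is a sequence of *updates* $z_j\leftarrow F_j(z_{j-1},z_{j+1})$ and *deletions*. A deletion removes the centroid of an empty cluster together with an adjacent finite boundary, just before the boundaries are updated.

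A *probe* is a sequence $\dots\supseteq U_m\supseteq U_{m+1}\supseteq\cdots$ of upward closed subsets of $[-\infty,\infty]$, indexed by the integers, such that whenever $F_m(a,c)$ is defined,
$$\begin{aligned}a\in U_{m-1},\ c\in U_{m+1}&\ \Longrightarrow\ F_m(a,c)\in U_m,\\ a\notin U_{m-1},\ c\notin U_{m+1}&\ \Longrightarrow\ F_m(a,c)\notin U_m.\end{aligned}\tag{4}$$

**Lemma 6.** *Any upward closed sets $U_0\supseteq U_1\supseteq U_2$ that satisfy (4) for $m=1$ extend to a probe.*

*Proof.* Given $U_{m-1}$ and $U_m$, let $U_{m+1}$ be the set of all $c$ such that $F_m(a',c')\in U_m$ for some $a'\notin U_{m-1}$ and $c'\le c$. This set is upward closed. It is contained in $U_m$, because $c\ge c'\ge F_m(a',c')$.

The second implication in (4) holds by definition. For the first, the witnesses for $c$ satisfy $a'<a$ and $c'\le c$, so $F_m(a,c)\ge F_m(a',c')\in U_m$. The extension to the left is the same argument with the order of the line reversed. ∎

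**Lemma 7.** *For any $l\le r$, at most $4k$ updates move a centroid whose cluster is $x_l,\dots,x_r$.*

*Proof.* For a probe, let $\Psi$ be the number of pairs $(j,m)$ of equal parity with $z_j\in U_m$ and $z_{j+1}\notin U_{m+1}$. Such a pair has $z_j\in U_m\setminus U_{m+1}$, so $j$ determines $m$ and $\Psi\le2k$.

We claim that $\Psi$ never increases. Consider an update of $z_j$. For each $m$ of the same parity, write three bits indicating whether $z_{j-1}\in U_{m-1}$, $z_j\in U_m$ and $z_{j+1}\in U_{m+1}$. The affected pairs are the occurrences of $10$ in these strings. If the outer bits differ, the number of occurrences does not depend on the middle bit. If they agree, then by (4) there is no occurrence after the update. So $\Psi$ does not increase, and it decreases if one of the strings was $101$ or $010$.

Deleting $z_j$ and $z_{j+1}$ preserves the parity of the other indices. The new neighbours $z_{j-1},z_{j+2}$ are counted only if $z_{j-1},z_j$ were counted before. This proves the claim.

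Let $\mu$ be the mean of $x_l,\dots,x_r$, and put $x_0=-\infty$. The sets
$$U_0=[x_{l-1},\infty],\qquad U_1=[\mu,\infty],\qquad U_2=[x_r,\infty]$$
satisfy (4) for $m=1$, so they extend to a probe. When a centroid with this cluster moves right to $\mu$, its string changes from $101$ to $111$. This happens at most $2k$ times.

For moves to the left, use $U_0=[x_l,\infty]$, $U_1=(\mu,\infty]$ and $U_2=[x_{r+1},\infty]$, with $U_2=\emptyset$ if $r=n$. The string then changes from $010$ to $000$. ∎

There are $n(n+1)/2$ possible clusters. If an iteration moves no centroid, the next iteration is the last. This gives the following.

**Theorem 2.** *On $n$ weighted points in 1D, Lloyd's algorithm with $k$ initial centroids takes at most $2kn(n+1)+2$ iterations.*

### 4.2 An $O(n^{3/2})$ Bound for $k=5$

Let $k\le5$. We split the run at the at most four deletions and bound each part separately. Describe a clustering by its *cuts*, where the $i$th cut is the number of points in the first $i$ clusters.

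Call a step from one clustering to the next *mixed* if some cut increases and some cut decreases. After a step that is not mixed, monotonicity implies that all cuts keep moving weakly in the same direction, so at most $4n$ steps remain. It is therefore enough to count the initial sequence of mixed steps.

Call a mixed step *inner* if it changes neither the first nor the last cluster. These clusters are a prefix and a suffix of the input, and changing one of them moves its centroid. By Lemma 7, only $O(n)$ mixed steps are not inner. With at most four clusters there are no inner steps, which gives Dasgupta's bound [5] for weighted points.

With five clusters, call the cuts $a,b,c,d$ and the cluster means $\mu_1,\dots,\mu_5$. Assume that the first inner step increases $b$ and decreases $c$. The other case follows by reversing all inequalities.

A mean can increase only if an adjacent cut increases. In the next step, a cut can increase only if an adjacent mean increased. The same holds for decreases. So a step with a decreasing cut to the left of an increasing cut is preceded by another such step. Consequently no such step occurs after the first inner step. In all later mixed steps, $a$ does not decrease and $d$ does not increase, and every inner step increases $b$ and decreases $c$.

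**Lemma 8.** *If the step from time $t$ to $t+1$ is inner, then no time $t'>t$ in the sequence of mixed steps has both $b(t')\le b(t)$ and $c(t')\ge c(t)$.*

*Proof.* Take the first such $t'$ and let $u=t'-1$. Then $u>t$, and $b(u)>b(t)$ or $c(u)<c(t)$.

Suppose $\mu_3(u)\ge\mu_3(t)$. Then $b(u)\ge b(t)$, since otherwise both cuts of the third cluster would be smaller at time $u$. Together with $a(u)\ge a(t)$, this gives $\mu_2(u)\ge\mu_2(t)$. Hence $b(t')\ge b(t+1)>b(t)$, a contradiction.

Suppose instead $\mu_3(u)<\mu_3(t)$. In the same way $c(u)\le c(t)$ and $\mu_4(u)\le\mu_4(t)$. Hence $c(t')\le c(t+1)<c(t)$, again a contradiction. ∎

Group the inner steps into maximal consecutive *phases*. There are $O(n)$ phases. To a phase whose steps start at times $t,\dots,t+m-1$, assign the $m^2$ distinct pairs $(b(i),c(j))$ with $t\le i,j<t+m$.

If a later phase starting at time $t'$ shared one of these pairs, we would have $b(t')\le b(t+m-1)$ and $c(t')\ge c(t+m-1)$, contradicting Lemma 8. So the squares of the phase lengths sum to at most $n^2$. By the Cauchy–Schwarz inequality, the lengths sum to $O(n^{3/2})$. Theorem 1 with $r=1$ gives the matching lower bound.

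**Theorem 3.** *For $k=5$, the worst-case number of iterations of Lloyd's algorithm on $n$ weighted points in 1D is $\Theta(n^{3/2})$.*

## 5 Extending to Bregman Divergences

Let $f$ be differentiable and strictly convex on an open interval containing the points, and let
$$D_f(x,\mu)=f(x)-f(\mu)-f'(\mu)(x-\mu).$$
Lloyd's algorithm for $D_f$ assigns $x$ to the centroid $\mu$ that minimizes $D_f(x,\mu)$. The centroids are still weighted means [3].

**Upper bounds.** For $\mu<\nu$, integration by parts gives
$$D_f(x,\mu)-D_f(x,\nu)=\int_\mu^\nu(x-y)\,df'(y).$$
The boundary between $\mu$ and $\nu$ is thus the mean of $[\mu,\nu]$ under the measure $df'$. Since $f'$ is continuous and strictly increasing, this mean lies strictly between $\mu$ and $\nu$ and increases with both. Section 4 therefore applies unchanged.

**Lower bounds.** We shrink the instance, as Manthey and Röglin [10] do in higher dimensions. Call $D_f$ *smooth* if $f''$ is continuous and positive near some point $x^*$. Map an instance from Theorem 1 by $x\mapsto x^*+\tau x$.

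Means commute with this map. As $\tau\to0$, the boundary between two centroids differs from their midpoint by $o(\tau)$. The run is finite and has no ties, so for small $\tau$ it visits the same clusterings.

**Theorem 4.** *On $n$ weighted points in 1D, Lloyd's algorithm for any Bregman Divergence takes $O(kn^2)$ iterations, and $O(n^{3/2})$ iterations if $k=5$. For every smooth Bregman Divergence, the iteration bound of Theorem 1 is attained on some weighted input with suitable initial centroids.*

## Final Remarks

For weighted points on the line, the worst-case exponent of Lloyd's algorithm is 1 for two to four clusters, is $3/2$ for five clusters, and tends to 2 as the constant $k$ grows. The following questions are not settled here.

- Is the number of iterations superlinear for some fixed $k$ when all weights are equal? Replacing our weights by repeated points makes the instances too large to give such a bound.
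- What is the exact exponent for each fixed $k\ge6$? In particular, is it always strictly less than 2?
- Is the factor $k$ in Theorem 2 needed? When $k$ is linear in $n$, the bounds proved here leave the exponent between 2 and 3.
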